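# The Average Cost of Inversion with a Table for Monotone Densities

Claude

*Autonomous unpublished manuscript*

## Abstract — Zusammenfassung

**The Average Cost of Inversion with a Table for Monotone Densities.** A generator receives a uniform variate $U$ and must return $X$ with $|F(X)-U|\le\varepsilon$. The density is $k$-monotone (nonincreasing for $k=1$, also convex for $k=2$). It is known through evaluations of unit cost and through a precomputed table of $S\ge2$ bits. Fix $k$ and $B\ge 3(k+1)/2$. For densities on $[0,1]$ bounded by $B$, we show that the minimax average number of evaluations is
$$\frac{1}{\log\varphi}\,\log_+\frac{\log(1/\varepsilon)}{\log S}+O(1),$$
uniformly in $\varepsilon\le1/2$ and $S$, where $\varphi>1$ solves $\varphi^{k+1}=\varphi^k+\dots+\varphi+1$. The lower bound allows randomization, arbitrary table contents, and the evaluation of any continuous linear functional of $F\in C^k[0,1]$. The upper bound is attained by an exact inversion/rejection algorithm and needs no smoothness beyond $k$-monotonicity.

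*AMS Subject Classifications:* 65C10, 65H05, 68Q17.

*Key words and phrases:* Random variate generation, inversion method, monotone densities, table methods, average time analysis, lower bounds.

**Der mittlere Aufwand der tabellengestützten Inversion bei monotonen Dichten.** Für $k$-monotone Dichten auf $[0,1]$, bei festem $k$ und fester Schranke $B\ge3(k+1)/2$, bestimmen wir bis auf eine additive Konstante die mittlere Zahl von Auswertungen, die bei der ungünstigsten Dichte für eine Inversion mit Fehler $\varepsilon$ und einer Tabelle von $S$ Bits nötig ist. Die untere Schranke gilt auch für randomisierte Verfahren und beliebige Tabelleninhalte. Ein exaktes Verfahren erreicht sie.

## 1. Introduction

We determine how cheaply a random variate with a monotone density $f$ and distribution function $F$ can be produced by inversion, and how much of the cost a table can remove.

Devroye (1984) compared Newton-Raphson inversion with rejection, inversion/rejection and table methods for such densities. Inversion did poorly in his experiments. He left its average time unanalysed, partly because the answer seemed to depend on the stopping rule. He also commented on the value of knowing that $f$ is convex, and on the difficulty of comparing methods that use different amounts of storage.

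For inversion, with cost measured in evaluations, these questions can be settled up to an additive constant. For monotone densities on $[0,1]$ with a fixed, sufficiently large bound, we obtain the following.

- (i) *Accuracy.* Without a table, error $\varepsilon$ costs $\log\log(1/\varepsilon)/\log\varphi+O(1)$ evaluations on the average for the worst density, where $\varphi$ is the golden ratio. This holds for absolute error, relative error and error in $F$ alike.
- (ii) *Storage.* The best table of $S\le1/\varepsilon$ bits saves $\log\log S/\log\varphi+O(1)$ evaluations. In the long run, each evaluation saved raises the table size to the power $\varphi$.
- (iii) *Shape.* Convexity replaces $\varphi=1.618\ldots$ by $1.839\ldots$. Monotonicity of any fixed higher order leaves $\varphi$ below 2.

Table-aided inversion is common in practice; see Ahrens and Kohrt (1981) and Hörmann and Leydold (2003). Chewi et al. (2022) give lower bounds for building rejection envelopes for discrete monotone distributions, a problem with no accuracy parameter.

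The closest earlier work concerns root finding. The numbers $\varphi$ are the classical local orders of inverse interpolation for smooth functions (Traub, 1964). Brent, Winograd and Wolfe (1973) bound the order of iterations with memory. Colbrook (2026) proves the Kung-Traub conjecture for deterministic iterations without memory. Novak, Ritter and Woźniakowski (1995) show that the average cost of finding a zero of a random smooth function is of order $\log\log(1/\varepsilon)$.

Wang, Chen and Xia (2026) find the deterministic worst-case rates for concave functions whose slopes are bounded away from 0 and $\infty$, when each query returns a value and a slope. Under Hölder smoothness these rates are doubly exponential. Without it, the cost is of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

Our upper bound shows that the randomness of $U$ alone makes this last cost exponentially smaller, for every bounded monotone density on $[0,1]$. Our lower bound matches it up to an additive constant, on the average, for randomized algorithms, and after arbitrary preprocessing of $f$ into a table. We know of no earlier sharp trade-off between storage and evaluations for numerical inversion.

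## 2. Inversion with a Table

Fix an integer $k\ge1$ and put $r=k+1$. The letters $c,C$ denote positive constants that depend only on $k$ and may change from line to line. Real arithmetic is exact.

A density on $[0,\infty)$ is *$k$-monotone* if
$$1-F(x)=\int(1-x/y)_+^k\,\nu(dy)\tag{1}$$
for a probability measure $\nu$ on $(0,\infty)$ (Williamson, 1956). For $k=1$ this gives all nonincreasing densities, by Khintchine's theorem. For $k=2$ it gives those that are also convex on $(0,\infty)$. Derivatives are taken from the right.

Let $U$ be uniform on $(0,1)$, let $Y=F^{-1}(U)$, and let $0<\varepsilon\le1/2$. The output $X$ should satisfy
$$|F(X)-U|\le\varepsilon.\tag{2}$$

A *query* returns the value at $F$ of one linear functional. Our algorithm asks only for values $F(x)$ and $f(x)$. In the lower bound, every $F$ lies in $C^k[0,1]$, and every continuous linear functional on that space is allowed. This includes derivatives up to order $k$, moments and integral transforms.

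For an integer $S\ge2$, a *generator with storage $S$* has three stages.

1. It reads a table $T\in\{0,1\}^S$. The table may depend in any way on $f$ and $\varepsilon$, but not on $U$. Its construction is not charged.
2. It may make up to $S$ free queries and keep the real-valued answers.
3. It receives $U$, makes $N$ further queries, and returns $X$.

Queries may be chosen adaptively and with the help of extra random numbers. We assume only that the rules of the generator are measurable and defined for all tables and sequences of answers.

Let $\varphi\in(1,2)$ solve $\varphi^r=\varphi^{r-1}+\dots+1$, and put
$$L=\frac1{\log\varphi}\log_+\frac{\log(1/\varepsilon)}{\log S},\qquad D(f)=\int_0^\infty\log(2+|\log x|)\,f(x)\,dx .$$

**Theorem 1:** *Let $f$ be any $k$-monotone density on $[0,\infty)$. The algorithm of section 3.1 uses a table of at most $S$ bits and halts with probability one. Its output has density exactly $f$ and satisfies both (2) and $|X-Y|\le\varepsilon Y$. Moreover,*
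$$E(N)\le L+C\,D(f).$$

**Theorem 2:** *There is a random $k$-monotone density $f$ on $[0,1]$, bounded by $3r/2$ and with a law depending only on $k$, such that every generator with storage $S$ satisfies*
$$E\Big(\max_{T}\,P_T\big(N\le n,\ |F(X)-U|\le\varepsilon\ \big|\ f\big)\Big)\le 2S\,\varepsilon^{\,c/\varphi^n},\qquad n\ge0 .\tag{3}$$
*Here $P_T$ refers to the generator run with table $T$. If a generator with storage $S$ achieves (2) with probability one for all $k$-monotone densities on $[0,1]$ bounded by $3r/2$, then for at least one of them*
$$E(N)\ge L-C .$$

For a monotone density on $[0,1]$ bounded by $B$, Devroye (1984, theorem 2) shows that $\int\log(1/x)f(x)\,dx\le1+\log B$. Jensen's inequality then gives $D(f)\le\log(3+\log B)$. Thus, for $B\ge3r/2$, the minimax value of $E(N)$ over the $k$-monotone densities on $[0,1]$ bounded by $B$ lies between
$$L-C\qquad\text{and}\qquad L+C\log(3+\log B).$$

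**Remark 1:** [Stopping rules.]

For the densities of theorem 2, an absolute or relative error $\varepsilon$ in $X$ gives an error of at most $3r\varepsilon/2$ in $F(X)$. This changes $L$ by $O(1)$. Conversely, on $[0,1]$ the algorithm of theorem 1 meets all three criteria. The choice of criterion therefore affects only the additive constant.

## 3. The Algorithm

### 3.1. Inversion/Rejection by Interpolation

Put $p=\lceil\log_2(1/\varepsilon)\rceil$. Divide each *octave* $O_J=[2^J,2^{J+1})$, $J$ integer, into cells of length $h=2^{J-p}$. We apply Devroye's inversion/rejection principle to this fixed partition, with a different search for the cell containing $Y$. The search combines unbounded binary search (Bentley and Yao, 1976) with interpolation safeguarded by halving (see Brent, 1973).

The *residual* of $x$ is $|F(x)-U|$. The algorithm keeps a list $x_1,\dots,x_r$ of the $r$ distinct points of smallest residual among those offered to it, in increasing order of residual.

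**Step 0:** [Set-up.] Let $b=\lfloor\frac12\log_2S\rfloor$ and $K=2^b$. For $0\le i<K$, store the $b$ binary digits that follow the leading 1 of $F^{-1}((i+\frac12)/K)$. This takes $bK\le S$ bits. For $S=2$ the table is empty.

**Step 1:** [Start.] Find $J$ with $F(2^J)\le U<F(2^{J+1})$ by doubling and then halving on the exponent. Let the *bracket* be $O_J$. The digits in entry $\lfloor KU\rfloor$ specify a subinterval of $O_J$ of length $2^J/K$. Evaluate $F$ at $r$ equally spaced points of this subinterval and offer them to the list.

**Step 2:** [Interpolation.] If $F(x_1),\dots,F(x_r)$ are not distinct, go to 4. Otherwise set $z\leftarrow Q(U)$, where $Q$ is the polynomial of degree at most $k$ with $Q(F(x_i))=x_i$. If $z\notin O_J$, go to 4.

**Step 3:** [Test.] If $|z-x_1|\le h/2$, evaluate $F$ at the endpoints of the cells of $O_J$ that meet $[x_1-h,x_1+h]$, and go to 5 if one of these cells $[y,y+h)$ has $F(y)\le U<F(y+h)$. In all other cases, evaluate $F(z)$ and offer $z$ to the list. If this has at least halved the smallest residual, go to 2.

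**Step 4:** [Halving.] Evaluate $F$ at the midpoint of the bracket and offer this point to the list. Replace the bracket by the half that contains $Y$. Go to 2.

**Step 5:** [Rejection.] Generate pairs $V,W$ of independent uniform variates until $Wf(y)\le f(y+hV)$. Return $X=y+hV$.

Each pass through steps 2 to 4 takes a bounded number of queries and arithmetic operations.

### 3.2. Regularity at a Random Point

Although $F^{(k)}$ may have a dense set of jumps, the point $Y$ is unlikely to be close to a large one. For $x>0$ with $f(x)>0$, put
$$\Phi_x(t)=\frac{F(xt)-F(x)}{xf(x)} .$$
Let $\lambda(x)$ be the smallest $\lambda\in[2,\infty]$ for which the following hold:

- (a) $|\Phi_x^{(j)}(t)|\le\lambda$ for $1\le j\le k$ and $\frac12\le t\le2$;
- (b) $|\Phi_x^{(k)}(t)-\Phi_x^{(k)}(1)|\le\lambda|t-1|$ for $\frac12\le t\le2$;
- (c) $xf(x)\ge1/\lambda$;
- (d) $x$ is at distance at least $x/\lambda$ from both ends of its octave.

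**Lemma 1:** *Almost surely $\lambda(Y)<\infty$, and $E(\log\lambda(Y))\le C\,D(f)$.*

*Proof:* We bound separately the smallest constant in each condition. We use the inequality $\sum_J2^Jf(2^J)\le2$, which follows from monotonicity.

(a) By (1), for $1\le j\le k$,
$$|F^{(j)}(x)|=\frac{k!}{(k-j)!}\int_{(x,\infty)}y^{-j}(1-x/y)^{k-j}\,\nu(dy).\tag{4}$$
This is nonincreasing in $x$, and $\int x^{j-1}|F^{(j)}(x)|\,dx=(j-1)!$. The supremum in (a) is therefore $x^{j-1}|F^{(j)}(x/2)|/f(x)$. At $x=Y$ its mean is at most $2^j(j-1)!$.

(b) Let $\nu^*(x)$ be the supremum of $\nu(I)/|I|$ over intervals $I$ with $x\in I\subset[x/2,2x]$. By (4) with $j=k$, condition (b) holds with the constant $k!\,2^k\nu^*(x)/f(x)$.

Put $\nu_J=\nu([2^{J-1},2^{J+2}))$, so that $\sum\nu_J=3$. The Hardy-Littlewood maximal inequality shows that $\{x\in O_J:\nu^*(x)>s\}$ has length at most $\min(2^J,2\nu_J/s)$. Hence $\int_{O_J}\sqrt{\nu^*}\le C\sqrt{2^J\nu_J}$. By the Cauchy-Schwarz inequality,
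$$E\sqrt{\nu^*(Y)/f(Y)}\le\int\sqrt{f\nu^*}\le C\sum_J\sqrt{2^Jf(2^J)\,\nu_J}\le C .$$

(c) The mean of $(Yf(Y))^{-1}(2+|\log Y|)^{-2}$ is at most $\int x^{-1}(2+|\log x|)^{-2}dx=1$. Therefore $E\log_+(1/(Yf(Y)))\le1+2D(f)$.

(d) Let $\delta(x)$ be the distance from $x$ to the nearer end of its octave. Then $\int_{O_J}\log(x/\delta(x))\,dx=C2^J$, so $E\log(Y/\delta(Y))\le C$.

All four constants are almost surely finite. Since $D(f)\ge\log2$, the lemma follows. ∎

Now fix $U$ with $\lambda=\lambda(Y)<\infty$. Write $\Phi=\Phi_Y$, and let $w(x)=|\Phi(x/Y)|$. This is the residual of $x$ divided by $Yf(Y)$.

**Lemma 2:** *There is $\Lambda=\lambda^{C}\ge\lambda$ for which the following hold.*

- *(i) $w(x)\le\lambda|x/Y-1|$ for $Y/2\le x\le2Y$.*
- *(ii) If $|x/Y-1|\le1/(2\lambda)$ or $w(x)\le1/(8\lambda)$, then $\frac12|x/Y-1|\le w(x)\le2|x/Y-1|$.*
- *(iii) If $x_1,\dots,x_r$ are distinct and all $w(x_i)\le1/(8\lambda)$, then the $F(x_i)$ are distinct and*
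$$|Q(U)/Y-1|\le\Lambda\,w(x_1)\cdots w(x_r).$$

*Proof:* Part (i) follows from (a). By (a) and (b), each of $\Phi',\dots,\Phi^{(k)}$ differs at $t$ from its value at 1 by at most $\lambda|t-1|$. Since $\Phi'(1)=1$, we have $\frac12\le\Phi'\le\frac32$ for $|t-1|\le1/(2\lambda)$. Together with the monotonicity of $\Phi$, this gives (ii).

It also shows that $\Phi$ has an inverse $\Psi$ on $|u|\le1/(8\lambda)$, and that $\Psi^{(k-1)}$ is Lipschitz there. The derivative $\Psi^{(k)}$ is a fixed polynomial in $\Phi',\dots,\Phi^{(k)}$ divided by $(\Phi')^{2k-1}$, evaluated at $\Psi(u)$. Hence
$$|\Psi^{(k)}(u)-\Psi^{(k)}(0)|\le\lambda^C|u|.$$

Put $u_i=\Phi(x_i/Y)$. If some $u_i=0$, then $Q(U)=Y$. Otherwise $1-Q(U)/Y$ is the error at 0 of interpolating $\Psi$ at the $u_i$, which equals
$$\Psi[0,u_1,\dots,u_r]\prod_i(-u_i).$$
Let $s$ be the diameter of the set $\{0,u_1,\dots,u_r\}$. This divided difference is $1/s$ times the difference of two divided differences of order $k$. Each of those is a weighted average of $\Psi^{(k)}/k!$ over points with $|u|\le s$. Its modulus is thus at most $2\lambda^C$, which proves (iii). ∎

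### 3.3. Proof of Theorem 1

Step 1 takes at most $C\log(2+|J|)$ queries, and this has mean at most $C\,D(f)$.

Say that the search is in its *final phase* if $w(x_r)\le1/(16\Lambda)$. In this phase, lemma 2 gives
$$|z-Y|\le\tfrac18|x_1-Y|,\qquad 2\Lambda w(z)\le\prod_{i=1}^r2\Lambda w(x_i),\qquad w(z)\le\tfrac18w(x_1).\tag{5}$$
By (d), $z\in O_J$. Step 4 is therefore never executed again.

If $|z-x_1|\le h/2$, then $|x_1-Y|<h$, and step 3 finds the cell. The condition $|z-x_1|\le h/2$ holds at the latest when $w(x_1)\le2^{-p-4}$, for then $|x_1-Y|\le h/4$. Every pass of the final phase except the last thus costs exactly one query.

Suppose that $2\Lambda w(x_r)\le2^{-s}$ when the phase begins. Each new point displaces the worst point of the list. By (5) and induction, the $n$th new point has $2\Lambda w\le2^{-s\varphi^n}$. The number of queries in the final phase is therefore at most
$$\frac{1}{\log\varphi}\log_+\frac{p+4}{s}+C.\tag{6}$$

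*Case 1: $K\ge(4\Lambda\lambda^2)^2$.* The quantile whose digits are read in step 1 has $w\le\lambda/(2K)$, by (c). It lies within $\lambda Y/K$ of $Y$, and hence in $O_J$ by (d). The $r$ starting points lie within $2\lambda Y/K$ of $Y$, so they satisfy
$$2\Lambda w\le4\Lambda\lambda^2/K\le K^{-1/2}\le\tfrac18 .$$
The final phase begins at once, with $s=b/2\ge c\log S$. By (6), it costs at most $L+C$.

*Case 2: $K<(4\Lambda\lambda^2)^2$.* Here $\log S\le C\log\lambda$. Every pass that does not end the search either halves the bracket, or produces a new point that halves the smallest residual. (If $x_1=Y$ and step 3 is reached, the search ends.) After $2(i+r)$ passes, one of these alternatives has occurred $i+r$ times. By lemma 2(i), the list then holds $r$ points with $w\le\lambda2^{-i}$. So the final phase begins after at most $C\log\lambda$ queries. By (6) with $s=3$, all passes together cost at most $L+C\log\lambda$.

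By lemma 1, the search ends almost surely and has mean cost at most $L+C\,D(f)$.

The search selects the cell containing $Y$, and step 5 samples $f$ restricted to that cell. Hence $X$ has density $f$. The mean number of trials in step 5 is at most the sum of $hf(y)$ over all cells, which is at most $\sum_J2^Jf(2^J)\le2$. Finally,
$$|X-Y|\le h\le\varepsilon Y,\qquad |F(X)-U|\le hf(2^J)\le\varepsilon,$$
because $xf(x)\le1$. ∎

## 4. The Lower Bound

We perturb a beta density at every scale and follow the perturbations that the queries have not detected. Near $Y$, their effect is described by $r+1$ singular values. A query can remove only the largest one. Passing to a shorter interval shrinks the others in a controlled way and supplies a new smallest one. This produces the recurrence that defines $\varphi$. The table is dealt with last.

### 4.1. A Random Density

Let $\Pi$ be the space of polynomials of degree at most $r$, with the Euclidean norm of the coefficients. Let $\beta$ be the B-spline of degree $r$ with knots $0,1,\dots,r+1$, scaled so that $\sum_i|\beta^{(r)}(t-i)|\le1$. It belongs to $C^k$, and its pieces $\beta(t+i)$, $0\le t\le1$, $0\le i\le r$, form a basis of $\Pi$ (de Boor, 1978).

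For each *level* $m\ge1$ and $0\le i\le2^m-r-1$, put
$$\psi_{m,i}(x)=\gamma\,m^{-2}\,2^{-rm}\beta(2^mx-i).$$
For an array $\xi=(\xi_{m,i})$, define
$$g_\xi=\sum_{m,i}\xi_{m,i}\psi_{m,i},\qquad F_\xi(x)=1-(1-x)^r+g_\xi(x),\qquad\|\xi\|_*=\gamma\sum_mm^{-2}\max_i|\xi_{m,i}| .$$
If $\|\xi\|_*<\infty$, the series converges in $C^k[0,1]$, and $g_\xi^{(k)}$ has Lipschitz constant at most $\|\xi\|_*$. Also $g_\xi,\dots,g_\xi^{(k)}$ vanish at 0 and 1, so $|g_\xi'|\le\|\xi\|_*$.

Suppose that $\|\xi\|_*\le1/2$. Taylor's formula at 1 gives
$$1-F_\xi(x)=\frac1{k!}\int_x^1(y-x)^k\,\omega(y)\,dy,\qquad\tfrac12r!\le\omega\le\tfrac32r!\,.$$
This has the form (1). So $f_\xi=F_\xi'$ is a $k$-monotone density on $[0,1]$, and
$$\tfrac12f_0\le f_\xi\le\tfrac32f_0,\qquad f_0(x)=r(1-x)^k.\tag{7}$$

Now let the $\xi_{m,i}$ be independent standard normal variables, and let $A_a$ be the event $\|\xi\|_*\le a$. Since $E\max_i|\xi_{m,i}|\le C\sqrt m$, we can fix $\gamma\le1/2$ so that $P(A_{1/4})\ge1/2$. Then also $\|v\|_*\le\|v\|$, where $\|v\|$ is the Euclidean norm.

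The density of theorem 2 is $f_\xi$ conditioned on $A_{1/4}$. We work with the unconditioned law, and mention $Y$ only on $A_{1/2}$.

A query $\ell$ reveals $\sum\xi_{m,i}\ell(\psi_{m,i})$. Its coefficients are summable, because $\sum_i|\ell(\psi_{m,i})|\le C\|\ell\|m^{-2}$. Call a finitely supported array $v$ *invisible* if $\ell(g_v)=0$ for all queries made so far.

We use a standard property of Gaussian measures under adaptive linear information (see Traub, Wasilkowski and Woźniakowski, 1988). Given the past, including all random numbers used, $\xi$ is Gaussian. Its mean lies in the span of the coefficient vectors of the queries, and its covariance is the orthogonal projection onto the complement of that span. This follows by induction, since each new functional is fixed given the past. In particular:

**(G)** If the invisible unit vector $v$ is determined by the past, then, given the past, $Z=\langle\xi,v\rangle$ is standard normal and independent of $\xi-Zv$.

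### 4.2. Invisible Perturbations

From now on, a *cell of level $m$* is a dyadic interval $I=[y,y+2^{-m})\subset[0,1]$. If $v$ uses only levels up to $m$, then $R_Iv(t)=g_v(y+2^{-m}t)$, $0\le t\le1$, belongs to $\Pi$. For $0\le i\le r$, put
$$\sigma_i(I)=\max_{\dim V=i+1}\ \min_{v\in V,\ \|v\|=1}\|R_Iv\| .$$
Here $V$ ranges over spaces of invisible arrays that use only levels up to $m$, and $\sigma_i(I)=0$ if there is no such space.

We have $\sigma_0\ge\dots\ge\sigma_r$, and more queries can only decrease these numbers. One query lowers the dimension of $V$ by at most one, so
$$\sigma_i(I)\text{ after a query}\ \ge\ \sigma_{i+1}(I)\text{ before it},\qquad i<r.\tag{8}$$

**Lemma 3:** *After any $n$ queries, $\sigma_r(I)\ge c\,m^{-2}2^{-rm}$ for all but $C(n+1)$ cells $I$ of level $m$.*

*Proof:* Work in the space of arrays of level exactly $m$. Let $H$ be the orthogonal projection onto the span of the level-$m$ parts of the $n$ coefficient vectors. Its trace is at most $n$.

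Discard the first and last $r$ cells. On each remaining cell, exactly $r+1$ splines of level $m$ are nonzero. Let $H_I$ be the corresponding principal submatrix of $H$. Each spline meets $r+1$ cells, so the traces of the $H_I$ add up to at most $(r+1)n$. Thus $\|H_I\|\le1/2$ with at most $2(r+1)n$ exceptions.

Take a cell with $\|H_I\|\le1/2$, and let $u$ be supported on its $r+1$ indices. The array $v=u-Hu$ is invisible, and $\|v\|\le\|u\|$. Its restriction to these indices is $u-H_Iu$, which has norm at least $\|u\|/2$. Such arrays $v$ therefore form a space of dimension $r+1$. Since the pieces of $\beta$ are a basis of $\Pi$, we have $\|R_Iv\|\ge c\,m^{-2}2^{-rm}\|v\|$ on this space. ∎

The next lemma uses Wronskians, as does Colbrook (2026) in his proof of the Kung-Traub conjecture.

**Lemma 4:** *Fix the queries, and divide a cell $I$ into subcells $I'$ of relative length $\theta$. Let $\theta\le\eta<1$. Then all but a fraction $C\eta$ of the subcells satisfy*
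$$\sigma_i(I')\ge c\,\eta^{r^2}\theta^i\sigma_i(I),\qquad0\le i<r.$$

*Proof:* Fix $i<r$ with $\sigma_i(I)>0$, and let $V$ attain the maximum. Choose an orthonormal basis $q_0,\dots,q_i$ of $R_IV$, and let $W=\det(q_j^{(l)})_{0\le j,l\le i}$. This is a polynomial of degree at most $r^2$. It is nonzero because the $q_j$ are linearly independent. By compactness of the set of orthonormal systems, its coefficient norm is at least $c$.

Let $\tau\in[0,1]$ be at distance at least $\eta$ from every complex zero $\zeta$ of $W$. Then $|\tau-\zeta|\ge\eta(1+|\zeta|)/3$ for each $\zeta$. The coefficient norm of $W$ is at most the modulus of its leading coefficient times $\prod(1+|\zeta|)$. Hence $|W(\tau)|\ge c\,\eta^{r^2}$. By Cramer's rule,
$$\max_{0\le l\le i}|q^{(l)}(\tau)|\ge c\,\eta^{r^2}\|q\|,\qquad q\in R_IV.$$

Suppose that $I'$ begins at relative position $\tau$ in $I$, and let $q=R_Iv$ with $v\in V$. Then $R_{I'}v(t)=q(\tau+\theta t)$ has coefficients $\theta^lq^{(l)}(\tau)/l!$. So $\|R_{I'}v\|\ge c\,\eta^{r^2}\theta^i\|R_Iv\|$, as required.

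Each zero excludes at most $2\eta/\theta+1\le3\eta/\theta$ subcells, and there are at most $r^3$ zeros for all $i$ together. ∎

A large $\sigma_0(I)$ means that the generator knows little about the position of $Y$ within $I$.

**Lemma 5:** *Let $\mathcal F$ be the past at a moment when $U$ is known. Let $\eta>0$ be sufficiently small and $a+\eta\le1/2$. Suppose that the cell $I$ is not among the last $2r$ of its level, and that $\sigma_0(I)\ge\eta^{-2}|I|$. Then every set $\Delta\subset I$ determined by $\mathcal F$ satisfies*
$$P(A_a,\ Y\in\Delta\mid\mathcal F)\le C\,\frac{|\Delta|}{|I|}\,P(A_{a+\eta},\ Y\in I\mid\mathcal F)+2e^{-1/(2\eta^2)} .$$

*Proof:* Choose an invisible unit vector $v$ with $\|R_Iv\|\ge\eta^{-2}|I|$. Since $|g_v'|\le1$ and $\eta$ is small, we can choose the sign of $v$ so that $s\le g_v\le2s$ on $I$, for some $s\ge c\,\eta^{-2}|I|$.

Write $\xi=\xi'+Zv$ as in (G), and condition also on $\xi'$. For $x\in I$, the equation $F_\xi(x)=U$ is equivalent to
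$$Z=z(x):=\frac{U-F_{\xi'}(x)}{g_v(x)} .$$
The event $|Z|>1/\eta$ accounts for the last term of the lemma. We may thus assume that some $x_0\in I$ has $|z(x_0)|\le1/\eta$ and $\|\xi^0\|_*\le a$, where $\xi^0=\xi'+z(x_0)v$. Otherwise nothing remains to be bounded.

By (7), for $x\in I$,
$$|z(x)-z(x_0)|=\frac{|U-F_{\xi^0}(x)|}{g_v(x)}\le\frac{2r|I|}{s}\le\eta .$$
So $\|\xi'+z(x)v\|_*\le a+\eta$ throughout $I$. Consequently, $Z\in z(I)$ implies both $A_{a+\eta}$ and $Y\in I$.

Differentiating $F_{\xi'}+zg_v=U$ gives
$$z'(x)=-f_{\xi'+z(x)v}(x)/g_v(x).$$
The position of $I$ ensures that $f_0$ varies on it by a factor of at most 2. By (7), $z'$ is negative and varies on $I$ by a factor of at most 12. The normal density varies on $z(I)$ by a factor of at most $e^4$. Therefore
$$P(Z\in z(\Delta))\le C\,\frac{|\Delta|}{|I|}\,P(Z\in z(I)).$$
Averaging over $\xi'$ completes the proof. ∎

### 4.3. One Variate, with a Fixed Table

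Let $M$ be an integer, larger than a suitable constant $C$. Put
$$d=r^2+1,\qquad\kappa=rd+3,\qquad\eta_j=2^{-M\varphi^{j/2}} .$$
Define levels by $m_{-r}=\dots=m_{-1}=3rM$ and
$$m_j=m_{j-1}+\dots+m_{j-r}+\lceil\kappa M\varphi^{j/2}\rceil,\qquad j\ge0 .$$
The number $m_j\varphi^{-j}$ is a convex combination of its $r$ predecessors, plus at most $(\kappa+1)M\varphi^{-j/2}$. Hence
$$m_j\le CM\varphi^j\le C\log^2(1/\eta_j).\tag{9}$$

*Time $j$* is the moment at which $j$ queries have been made since $U$ was revealed. A generator that has stopped is regarded as asking for the zero functional.

A cell $I$ of level $m_j$ is *good* if it is not among the last $2r$ of its level and if, at time $j$,
$$\sigma_i(I)\ge s_{i,j}:=\eta_j^{\,1+(r-i)d}\;2^{-im_j-(m_{j-1}+\dots+m_{j-r+i})},\qquad0\le i\le r.$$
The sum in parentheses has $r-i$ terms. By the choice of $\kappa$, a good cell satisfies
$$\sigma_0(I)\ge\eta_j^{-2}\,2^{-m_j}.\tag{10}$$
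Let $G_j$ be the union of the good cells of level $m_j$. It depends only on the functionals asked for, and extra queries can only shrink it.

**Lemma 6:** *Suppose that at most $2^M$ queries are made before $U$ is revealed, and let $\mathcal F$ be the past just before that moment. Let $a'=a+2^{-M}\le1/2$. Then*
$$P(A_a,\ Y\notin G_0\mid\mathcal F)\le C\eta_0\,P(A_a\mid\mathcal F),\tag{11}$$
*and for $j\ge0$,*
$$P(A_a,\ Y\in G_j\setminus G_{j+1}\mid\mathcal F)\le C\eta_j\,P(A_{a'}\mid\mathcal F)+e^{-1/\eta_j}.\tag{12}$$

*Proof:* By lemma 3, at time 0 all but $C2^M$ cells of level $2M$ have
$$\sigma_0\ge\dots\ge\sigma_r\ge2^{-3rM}=2^{-m_{-1}}.$$
Apply lemma 4 to these cells with $\eta=\eta_0=2^{-M}$. All but a fraction $C\eta_0$ of their subcells of level $m_0$ satisfy
$$\sigma_i\ge c\,\eta_0^{r^2}2^{-im_0-m_{-1}}\ge s_{i,0},\qquad i<r .$$
By lemma 3 and (9), $\sigma_r\ge s_{r,0}$ for all but $C2^M$ cells of level $m_0$. Thus $[0,1]\setminus G_0$ has length at most $C\eta_0$. This set is determined by $\mathcal F$. Given $\mathcal F$ and $\xi$ with $\|\xi\|_*\le a$, the variable $Y$ has density at most $3r/2$. This proves (11).

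Next let $I$ be good at time $j$, and put $\theta=2^{m_j-m_{j+1}}\le\eta_j^2$. By (8) and lemma 4, all but a fraction $C\eta_j$ of its subcells $I'$ of level $m_{j+1}$ satisfy, at time $j+1$,
$$\sigma_i(I')\ge c\,\eta_j^{r^2}\theta^i\,s_{i+1,j}\ge s_{i,j+1},\qquad i<r.$$
For the last inequality, note that $c\,\eta_j^{r^2}\ge\eta_j^d$, that $\eta_j\ge\eta_{j+1}$, and that
$$i(m_{j+1}-m_j)+(i+1)m_j=im_{j+1}+m_j .$$

By lemma 3 and (9), the remaining requirements for a good cell fail for at most $C(2^M+j+2)\le C/\eta_j$ cells of level $m_{j+1}$. These occupy a fraction of at most $C\theta/\eta_j\le C\eta_j$ of $I$. Hence $\Delta=I\setminus G_{j+1}$ has $|\Delta|\le C\eta_j|I|$.

The set $\Delta$ is determined at time $j$, because it depends on the choice of query $j+1$ but not on its answer. By (10), lemma 5 applies with $\eta=\eta_j$. Sum its conclusion over the at most $2^{m_j}$ good cells. By (9), the additive terms total at most $e^{-1/\eta_j}$. Taking the conditional expectation given $\mathcal F$ yields (12). ∎

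### 4.4. Arbitrary Tables

A union bound over the $2^S$ tables works only once $\eta_j$ is below $2^{-S}$. For the earlier times we use the fact that a table which helps with many values of $U$ also helps with $S$ independent values at once. This way of removing advice comes from complexity theory; see Aaronson (2005) and Chung, Guo, Liu and Qian (2020).

**Lemma 7:** *There is a constant $C_1$ such that, if $M\ge C_1\log_2S$, every generator with storage $S$ satisfies*
$$E\Big(1_{A_{1/4}}\max_TP_T(Y\notin G_n\mid\xi)\Big)\le C\,2^{-M},\qquad n\ge0 .$$

*Proof:* Let $j_0=\lceil2\log S/\log\varphi\rceil$ and $j=\min(n,j_0)$. By (9), if $C_1$ is large enough,
$$S(S+j+m_j)\le CMS^3\le2^M,\qquad 4MS\le2^M.\tag{13}$$

*Times up to $j$.* Fix $T$, and put $\rho_T(\xi)=P_T(Y\notin G_j\mid\xi)$. Run the generator $S$ times in succession on the same $F_\xi$ with table $T$. Each run has its own free queries, its own $U$ and its own random numbers. Stop each run at time $j$, and follow it by $m_j$ halving steps for the equation $F_\xi(x)=U$. On $A_{1/2}$, these steps find the cell of level $m_j$ that contains the $Y$ of this run.

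Let $\Gamma_i$ be the event that the cell found after run $i$ is not good, where goodness refers only to the queries of run $i$ up to time $j$. This event is determined by the history $\mathcal H_i$ of the first $i$ runs and their halving steps. The runs are independent given $\xi$, so
$$E\big(1_{A_{1/4}}\rho_T^S\big)=P(\Gamma_1\cap\dots\cap\Gamma_S\cap A_{1/4}).$$

Now count all queries in $\mathcal H_{i-1}$ as free queries of run $i$. This can only shrink its good sets, and by (13) lemma 6 still applies. Adding (11) and the inequalities (12) for the times before $j$, we get, whenever $a+2^{-M}\le1/2$,
$$P(\Gamma_i\cap A_a\mid\mathcal H_{i-1})\le C2^{-M}P(A_{a+2^{-M}}\mid\mathcal H_{i-1})+Ce^{-2^M}.$$

Put $a_i=\frac14+(S-i)2^{-M}\le\frac12$ and $\pi_i=P(\Gamma_1\cap\dots\cap\Gamma_i\cap A_{a_i})$. Then $\pi_0\le1$ and
$$\pi_i\le C2^{-M}\pi_{i-1}+Ce^{-2^M}.$$
By (13), $e^{-2^M}\le2^{-MS}$, and so $\pi_S\le(C2^{-M})^S$. Jensen's inequality now gives
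$$E\Big(1_{A_{1/4}}\max_T\rho_T\Big)\le\Big(\sum_TE\big(1_{A_{1/4}}\rho_T^S\big)\Big)^{1/S}\le C2^{-M}.$$
This proves the lemma for $n\le j_0$.

*Later times.* Let $n>j_0$. For a single run with any fixed $T$, (12) gives
$$P_T(A_{1/4},\ Y\in G_{j_0}\setminus G_n)\le C\sum_{i\ge j_0}\eta_i\le C2^{-MS},$$
because $\varphi^{j_0/2}\ge S$. The sum of these bounds over all $2^S$ tables is at most $C2^{-M}$. Adding it to the previous estimate proves the lemma. ∎

### 4.5. Proof of Theorem 2

Fix $n$, and put $M=\lfloor c_1\varphi^{-n}\log_2(1/\varepsilon)\rfloor$. By (9), we can choose the constant $c_1\le1$ so that $m_{n+1}\le\log_2(1/\varepsilon)/(2r)$ whenever $M\ge1$. We show that the left side of (3) is at most $S\,2^{-M/C_1}$, which gives (3) with $c=c_1/C_1$. This is trivial if $M<C_1\log_2S$, so assume the contrary. Then $M$ is large and $\varepsilon\le1/4$.

Moving $X$ to the nearest point of $[0,1]$ does not change $F(X)$, so we may assume $X\in[0,1]$. Modify the generator so that, if it has stopped by time $n$, its query number $n+1$ is $F(X)$.

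Suppose that $A_{1/4}$ holds, that $N\le n$, and that (2) holds. By (7),
$$\varepsilon\ge|F(X)-F(Y)|\ge\tfrac12\,|(1-X)^r-(1-Y)^r|\ge\tfrac12|X-Y|^r .$$
Hence $|X-Y|\le\varepsilon^{1/(2r)}\le2^{-m_{n+1}}$.

At time $n+1$, every invisible unit vector $v$ has $g_v(X)=0$ and $|g_v'|\le1$. So the cell $I$ of level $m_{n+1}$ that contains $Y$ has $\sigma_0(I)\le C2^{-m_{n+1}}$. By (10), it is not good. Thus success within $n$ queries implies $Y\notin G_{n+1}$.

By lemma 7 and $P(A_{1/4})\ge1/2$, the left side of (3) is at most $C2^{-M}$. If $C_1$ is large enough, this is at most $S\,2^{-M/C_1}$. This proves (3).

For the second statement, let $\alpha_n(f)$ be the maximum inside the expectation in (3). Let $n_0$ be the largest integer with
$$c\,\varphi^{-n_0}\log(1/\varepsilon)\ge3\log S,$$
where $c$ is the constant of (3). If $n_0<0$, then $L\le C$ and there is nothing to prove. Otherwise $n_0\ge L-C$, and
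$$\sum_{n=0}^{n_0}E(\alpha_n(f))\le\sum_{i\ge0}S^{\,2-3\varphi^i}\le\sum_{i\ge0}2^{\,2-3\varphi^i}\le C.$$
So some density of the family has $\sum_{n\le n_0}\alpha_n(f)\le C$. Whatever table is attached to this density, a generator that achieves (2) with probability one has $P(N\le n)\le\alpha_n(f)$. Therefore
$$E(N)\ge\sum_{n=0}^{n_0}(1-\alpha_n(f))\ge L-C .\qquad∎$$

## 5. Comparison of the Methods

Table 1 gives the coefficient of $\log\log(1/\varepsilon)$ in the number of evaluations when no table is used. The first line is the classical local rate of the Newton-Raphson method, which spends two evaluations to double the number of correct digits. The other lines are the optimal averages given by theorems 1 and 2.

*Table 1. Coefficient of $\log\log(1/\varepsilon)$*

| Method and class | Order per evaluation | Coefficient |
|---|---|---|
| Newton-Raphson, $f$ smooth with $f'\ne0$ | 1.414 | 2.885 |
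| Optimal, $f$ monotone | 1.618 | 2.078 |
| Optimal, $f$ monotone and convex | 1.839 | 1.641 |
| Optimal, $f$ 3-monotone | 1.928 | 1.524 |
| Limit of the optimal values as $k\to\infty$ | 2 | 1.443 |

Convexity removes about 21% of the optimal leading term, and monotonicity of any fixed order removes less than 31%. These figures charge $F(x)$ and $f(x)$ as two evaluations. We have not optimized the additive constants or made timing experiments.

For fixed $k$ and $B\ge3r/2$, the minimax cost stays bounded as $\varepsilon\to0$ if and only if $S$ is at least a fixed positive power of $1/\varepsilon$. On the same class, Devroye's rejection and inversion/rejection generators need no table and have bounded average cost, because they are not required to follow $F^{-1}(U)$. The disadvantage that he observed for Newton-Raphson inversion is therefore shared, at high accuracy and for the worst density, by every inversion method with $\log S=o(\log(1/\varepsilon))$.
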